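# What Learning Can and Cannot Reveal in Linear and Low-Rank RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) that compute the same function can learn differently, so watching a network learn can expose connectivity that its behavior hides. We determine how much it exposes, assuming gradient-flow training and exact observation of the output. For linear RNNs in which every weight is trained, we give a complete answer, with no condition on size, rank or initialization. Two networks behave identically under all task sequences exactly when, after removing a decoupled part that never learns, they differ by an orthogonal change of basis, possibly combined (for one input and one output) with a reversal of all connections.

We then treat rank-$r$ RNNs with one input, one output and generic overlaps, trained in their low-rank factors. Among networks of the same rank, and up to explicit symmetries, learning reveals all overlaps of a linear network except for one number. With bounded weights and an activation such as erf or tanh, it reveals the entire distribution of single-neuron weights, even at infinite width.

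Finally, we show that almost every unconstrained linear network with $N\ge2$ neurons, one input and one output can store $N(N-1)/2$ real numbers about its training history with no change in function, and that later learning distinguishes the stored states.

## 1 Introduction

Very different circuits can produce the same behavior [2]. For linear networks, Kalman described this degeneracy exactly: the input–output function fixes the part of the network that is both driven and read out, up to an arbitrary invertible change of basis [3]. With $N$ neurons, one input and one output, behavior therefore constrains only $2N$ of the $N^2+2N$ weights.

Ger and Barak [1] proposed a way past this barrier. Working with low-rank RNNs [4], they separated the overlaps between weight vectors into *loss-visible* ones, which set the function, and *loss-invisible* ones, which affect only learning. They exhibited two networks with equal functions and different learning curves, and suggested using training as a probe of circuit structure, an idea they call *perturbation-by-learning*.

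Their example shows that learning reveals something. An experimenter also needs to know which features can be recovered and which stay hidden under every possible protocol. Here we answer that question by classifying the networks that training cannot tell apart. Our **contributions** are of three kinds:

- **Technical:** We prove a counterpart of Kalman's theorem for learning. It covers every linear RNN whose weights are all trained by gradient flow (Theorem 1). This includes a trained full-rank random bulk, a setting left open in [1].
- **Conceptual:** For rank-$r$ networks with one input, one output and generic overlaps, we identify what stays invisible to learning (Theorem 4). Apart from symmetries, it is exactly one number in the linear case. For odd activations with a nonzero cubic term and bounded weights, nothing stays invisible.
- **Implications:** For generic unconstrained linear networks with one input and one output, we reconstruct the weights, up to symmetry, from the initial rate of learning (Proposition 2). We also compute the dimension of the memory that training can locally store in invisible directions (Theorem 3).

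## 2 Preliminaries

Time within a trial is $t$ and learning time is $\tau$. A prime marks quantities of a second network. SISO means one input and one output.

**RNN model.** Until Section 5 we consider

$$\dot h=-h+Wh+Mx(t),\qquad \hat y=Z^\top h,\qquad h(0)=0,$$

with weights $\theta=(W,M,Z)$ and $h\in\mathbb R^N$. In the SISO case we write $m,z$ for $M,Z$. This is the linear case of Eq. (1) in [1], after dividing all weights by $\sqrt N$ and rescaling $\tau$. The function of the network is encoded by

$$H(s)=Z^\top R_sM,\qquad R_s=(sI-W)^{-1}.$$

Let $\mathcal C$ be the span of the columns of all $W^kM$, and $\mathcal O$ the span of the columns of all $(W^\top)^kZ$. The network is *minimal* if $\mathcal C=\mathcal O=\mathbb R^N$.

We use Kalman's theorem [3] in the following form. Two minimal networks with the same $H$ have the same size, and $\theta'=(GWG^{-1},GM,G^{-\top}Z)$ for an invertible $G$. Any network with the same $H$ and the same size as a minimal one is minimal.

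**Learning setup.** A *task* consists of an impulse input and a square-integrable target $y^\star$. Training follows

$$\frac{d\theta}{d\tau}=-\nabla\mathcal L,\qquad \mathcal L=\int_0^T\|\hat y(t)-y^\star(t)\|^2\,dt .$$

A *curriculum* is a finite sequence of tasks, each trained for a chosen duration. Two networks are *learning-equivalent* if their impulse responses agree after every curriculum. No hidden activity is observed.

**Learning responses.** For functions $f,g$ of the weights, put $D_fg=\nabla f\cdot\nabla g$. A *response of order $k$* is a number $D_{f_1}\cdots D_{f_k}f_0$, where each $f_i$ is an output functional. By this we mean a value of the impulse response, one of its Taylor coefficients in time and impulse amplitude, or an entry of $H(s)$ at large $s$. Order zero is the function itself. Order one is the neural tangent kernel [5], and the higher orders form its hierarchy [6].

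**Lemma 0.** *Learning-equivalent networks have equal responses of every order.*

*Proof.* Train on tasks $1,\dots,k$ for times $\tau_1,\dots,\tau_k$, and then evaluate $f_0$. The mixed derivative at $\tau=0$ is $V_1\cdots V_kf_0$, where

$$V_i=2D_{f_i}-D_{\int\|\hat y_i\|^2dt},\qquad f_i=\int y_i^\star\cdot\hat y_i\,dt .$$

The part that is linear in every target is $2^kD_{f_1}\cdots D_{f_k}f_0$. The targets are arbitrary, so the responses agree for values of the impulse response. Differentiation gives the Taylor coefficients, and summing the Neumann series gives $H(s)$. ∎

## 3 Unconstrained linear RNN

Three operations have no effect on learning.

- **Restriction to the core.** The *core* is the smallest subspace that contains the columns of $M$ and $Z$ and is invariant under both $W$ and $W^\top$. Its orthogonal complement is disconnected from it and receives no gradient.
- **Rotation.** For orthogonal $O$, replace $\theta$ by $(OWO^\top,OM,OZ)$.
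- **Reversal.** In the SISO case, replace $(W,m,z)$ by $(W^\top,z,m)$.

Our main result is that this list is complete.

**Theorem 1.** *Consider two linear RNNs of any sizes, with the same input and output channels. The following are equivalent.*

1. *They are learning-equivalent.*
2. *All their responses are equal.*
3. *Their cores are related by a rotation or, in the SISO case only, by a rotation and a reversal.*

*If both networks are minimal, equality of the responses of order at most three suffices. With at least two inputs or at least two outputs, order at most two suffices.*

Learning thus improves on behavior in two ways. It reaches the whole core, including modes that are currently neither driven nor read out. It also reduces the ambiguity from the general linear group to the orthogonal group. In particular, it determines the singular values and the non-normality of the recurrent matrix on the core. For almost every network the core is all of $\mathbb R^N$.

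The starting point of the proof is a product formula. In the SISO case, let $p_s=R_sm$ be the forward activity and $q_s=R_s^\top z$ the backpropagated signal. Then

$$1+\nabla H(s)\cdot\nabla H(t)=F(s,t)\,B(s,t),\qquad F=1+p_s\cdot p_t,\quad B=1+q_s\cdot q_t. \tag{1}$$

Here and below, $s$ and $t$ are frequencies when they appear in kernels. The factor $F$ is the Gram matrix of hidden activity, shifted by one, so it determines a minimal network up to rotation. The difficulty is that only the product is observed.

Appendix A separates the factors using responses of orders two and three. It then shows that every core can be moved to a minimal network along output gradients, which removes the need for any genericity assumption.

## 4 Implications for degeneracy and memory

In this section networks are SISO. With $\chi(s)=\det(sI-W)$, define the polynomials

$$\alpha(s,t)=\chi(s)\chi(t)F(s,t),\qquad \beta(s,t)=\chi(s)\chi(t)B(s,t).$$

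Each has degree $N$ in each variable and leading term $s^Nt^N$. Call the network *regular* if it is minimal and $\alpha,\beta$ are distinct and irreducible over $\mathbb C$. All networks outside a proper algebraic subset are regular (Appendix B.1).

### 4.1 The onset of learning determines a generic network

**Proposition 2.** *A regular network is determined among networks of its size, up to rotation and reversal, by its responses of orders zero and one.*

*Proof.* Any competitor is minimal, and $\chi$ is the reduced denominator of $H$. By (1), the data determine $\alpha\beta$. Unique factorization and the prescribed leading terms determine the unordered pair $\{\alpha,\beta\}$. Reversal exchanges the two, so we may assume that we know $\alpha$.

Put $\pi(s)=\chi(s)p_s$. By minimality, its components form a basis of the polynomials of degree below $N$. Since

$$\pi(s)\cdot\pi(t)=\alpha(s,t)-\chi(s)\chi(t),$$

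a Cholesky factorization of the coefficient matrix gives $\pi$ up to rotation. The vector $m$ is the leading coefficient of $\pi$. Finally, $W$ and $z$ are the unique solutions of

$$W\pi(s)=s\pi(s)-\chi(s)m,\qquad z\cdot\pi(s)=\chi(s)H(s).\qquad∎$$

The initial rate of learning therefore supplies $N(N+1)/2$ independent numbers beyond the $2N$ contained in the function.

### 4.2 Linear networks store readable memories

Ger and Barak found that their rank-one linear network retained no trace of an intervening task, and attributed this to a conserved matrix. The unconstrained model also conserves a matrix of the familiar balancing type [15]:

$$K=W^\top W-WW^\top+zz^\top-mm^\top .$$

This conservation law leaves room for a large memory.

**Theorem 3.** *Let $\theta$ be regular, with $N\ge2$, and let $K$ have distinct eigenvalues. These conditions hold for almost every $\theta$. In a small enough neighborhood of $\theta$, the networks with the same $H$ and the same $K$ form a manifold of dimension $N(N-1)/2$. Every point of this manifold is the endpoint of a curriculum started at $\theta$, and no two of its points are learning-equivalent.*

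Thus noiseless gradient flow can leave a solution, return to exactly the same function, and retain a record of the excursion. For large $N$, the record occupies about half of all weight dimensions. Conservation of $K$ shows that this local dimension cannot be larger. The proof is in Appendix B.3.

## 5 Low-rank linear and nonlinear RNNs

We now turn to the parametrization of [1], at arbitrary rank $r\ge1$:

$$\dot h=-h+\tfrac1N UV^\top\phi(h)+m\,x(t),\qquad \hat y=\tfrac1N z^\top\phi(h).$$

Each neuron carries weights $\omega=(m,u,v,z)\in\mathbb R^{2r+2}$, where $m$ and $z$ now denote its scalar entries. Let $\rho$ be the distribution of $\omega$ over neurons, and $\mathbb E$ its expectation. After an impulse of amplitude $A$,

$$\dot\kappa=-\kappa+\mathbb E[v\,\phi(Ae^{-t}m+\kappa\cdot u)],\qquad \hat y=\mathbb E[z\,\phi(Ae^{-t}m+\kappa\cdot u)],\qquad\kappa(0)=0. \tag{2}$$

These equations also define infinitely wide networks. All of $m,U,V,z$ are trained, with learning time measured in units of $N$. The derivatives $D_f$ are then given by

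$$D_{\mathbb E[P]}\,\mathbb E[\tilde P]=\mathbb E[\nabla P\cdot\nabla \tilde P]$$

and the chain rule.

The Taylor coefficients of (2) at $A=t=0$ are polynomials in the moments of $\rho$. In this section, responses are built from these coefficients, so they are also defined for Gaussian $\rho$. When the weights are bounded, training is a smooth differential equation in the supremum norm, and Lemma 0 applies.

A *rotation* now means $(u,v)\mapsto(Ou,Ov)$ with $O\in O(r)$. *Reversal* exchanges $m\leftrightarrow z$ and $u\leftrightarrow v$. The overlaps form the matrix $Q=\mathbb E[\omega\omega^\top]$. Let $\eta$ be the diagonal matrix equal to $+1$ on $(m,u)$ and $-1$ on $(v,z)$.

Appendix C.1 defines *regular* overlap matrices explicitly and shows that the exceptions lie in a proper algebraic subset. At rank one, regularity means

$$\sigma_{zu}\sigma_{vm}\notin\{0,\ \sigma_{zv}\sigma_{mu}\},\qquad |\sigma_{zu}|\ne|\sigma_{vm}|,\qquad \mathbb E[(u\pm v)(m+z)]\ne0,$$

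where $\sigma_{zu}=\mathbb E[zu]$ and so on.

**Theorem 4.** *Let $\rho,\rho'$ describe SISO networks of the same rank, each with $\mathbb E e^{c\|\omega\|}<\infty$ for some $c>0$. Suppose that $Q$ is regular.*

*(a) Let $\phi=\mathrm{id}$. The responses are equal if and only if, after a rotation and possibly a reversal, $Q'=Q+\varepsilon\eta$ for some real $\varepsilon$.*

*(b) Let $\phi$ be odd and smooth with bounded derivatives, with $\phi'(0)=1$ and $\phi'''(0)\ne0$. The responses are equal if and only if, after a rotation, $\rho$ and $\rho'$ have the same symmetrization under $\omega\mapsto-\omega$.*

*For bounded weights, "the responses are equal" may be replaced by "the networks are learning-equivalent".*

By part (a), the ten-dimensional rank-one theory of [1] generically has nine observable dimensions. Raising the squared norms of $m,u$ while lowering those of $v,z$ by the same amount cannot be detected by any curriculum.

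Part (b) recovers far more than the function does. Equation (2) depends only on the law of $(m,u)$ and the conditional mean of $(v,z)$. Learning determines the whole conditional distribution, including any subpopulation structure in it. In contrast with Theorem 1, no fixed order of response is enough.

**Corollary 5.** *Let $\phi$ be as in Theorem 4(b). For every $r,k\ge1$ there are two rank-$r$ networks with bounded weights that share their function, their moments up to degree $k+1$ and their responses up to order $k$, but are not learning-equivalent.*

*Proof.* Start from a bounded distribution with regular $Q$. Add to $z$ a small independent noise, drawn from either of two distinct bounded symmetric laws whose moments agree up to degree $k+1$. The overlap matrix stays regular, and the function is unchanged.

The integrands in (2) are linear in $(v,z)$, so each $D_f$ raises the $(v,z)$-degree of a moment by at most one. Responses up to order $k$ therefore agree. Some even moment of $z$ differs, so Theorem 4(b) separates the networks. ∎

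## 6 Related work

**Learning dynamics of RNNs.** The question studied here, and the distinction between visible and invisible structure, come from [1]. Learning in unconstrained linear RNNs has been analyzed for specific tasks [7, 8]. Formula (1) expresses the standard forward–backward structure of gradients, and the large-width kernel in [7] has the same product form. Non-Gaussian population structure has been found in trained low-rank networks [9] and derived in a Bayesian theory [10]. These works predict learning from structure and task, whereas we study the inverse problem.

**Identifiability.** For finite nonlinear RNNs, the function alone can determine generic weights [11]. That mechanism is unavailable for linear networks and for the conditional distributions in Theorem 4(b). The closest inverse results that we know concern feedforward models. Guo et al. [12] identify two-layer ReLU networks in general position from their function and tangent kernel. Yang [13] characterizes what a learning curve identifies in a quadratic model.

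**Gradient control systems.** A learning network is a gradient control system, with errors as controls. For general systems of this kind, equal external behavior does not imply isometry, even under controllability and observability. The counterexample of Basto Gonçalves is discussed in [14]. Our proofs therefore use the specific algebra of RNNs. The second-order identity (A3) is a standard Koszul-type formula.

**Invariants and memory.** Counting reachable directions with Lie brackets follows Marcotte, Gribonval and Peyré [16]. They later showed that, in two-layer linear networks, the function and the conserved quantities need not determine the learning metric [17]. Theorem 3 gives the exact local dimension of the corresponding freedom in generic RNNs and shows that all of it can be observed.

## 7 Discussion

For the models considered here, perturbation-by-learning has a precise reach. It recovers the core of any unconstrained linear RNN up to symmetry. For SISO low-rank networks with generic overlaps, it misses one number in the linear case, and an activation with a cubic term removes that exception.

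**Biological implications.** If a circuit is approximately linear and learns by gradient flow, the way that an error at one frequency changes the output at another reflects the geometry of its hidden activity. Equation (1) makes this testable: one factor of the behavioral learning kernel should match the Gram matrix of recorded activity, up to the constant offset and overall scale.

**Limitations.** We assume exact observations and a known learning rule. We give no noise or sample bounds, and the reconstruction in Proposition 2 may be poorly conditioned for large $N$. Theorem 3 is local, and its curricula may use large targets.

Theorem 4 excludes special overlaps, including $Q=I$, the infinite-width limit of independent standard initialization. For unbounded weights it concerns responses only, since we do not construct the training flow. We also do not treat a frozen bulk combined with trained low-rank factors.

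# Appendix

- **Section A** proves the classification of unconstrained linear networks (Theorem 1).
- **Section B** establishes the properties of regular networks and proves Theorem 3.
- **Section C** proves the classification of low-rank networks (Theorem 4).

We use one standard algebraic fact throughout. Among bihomogeneous forms of fixed bidegree, those that factor with prescribed bidegrees form a Zariski-closed set, because they are the image of a product of projective spaces.

## A Unconstrained linear RNN

Lemma 0 gives 1 ⇒ 2. We first prove 2 ⇒ 3 for minimal networks, and treat the remaining implications in A.4 and A.5.

### A.1 Derivatives of the function

A *probe* $a=(s_a,x_a,y_a)$ consists of a large real frequency, an input direction and an output direction. Put

$$H_a=y_a^\top H(s_a)x_a,\qquad R_a=R_{s_a},\qquad p_a=R_aMx_a,\qquad q_a=R_a^\top Zy_a .$$

The gradient of $H_a$ is $X_a=(q_ap_a^\top,\ q_ax_a^\top,\ p_ay_a^\top)$. Write $D_a$ for differentiation along $X_a$, and define

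$$F_{ab}=x_a\cdot x_b+p_a\cdot p_b,\qquad B_{ab}=y_a\cdot y_b+q_a\cdot q_b,\qquad T_{bac}=p_b^\top R_aq_c .$$

Then $D_bH_a=\Theta_{ab}-(x_a\cdot x_b)(y_a\cdot y_b)$, where $\Theta_{ab}=F_{ab}B_{ab}$.

For a perturbation $\delta\theta$, put $\ell=\delta Z\,y_a+\delta W^\top q_a$ and $r=\delta M\,x_a+\delta W p_a$. We have

$$(M+\delta M)x_a=(s_a-W-\delta W)p_a+r,$$

and the analogous identity holds for $Z$. Together they give the exact expansion

$$H_a(\theta+\delta\theta)=H_a+X_a\cdot\delta\theta+y_a^\top\delta Z^\top R_a\cdot 0+\ell^\top(s_a-W-\delta W)^{-1}r,$$

that is, the remainder after the linear term is $\ell^\top(s_a-W-\delta W)^{-1}r$.

For $\delta\theta=X_b$ we have $\ell=B_{ab}p_b$ and $r=F_{ab}q_b$. Polarizing the quadratic term $\ell^\top R_ar$ and the cubic term $\ell^\top R_a\,\delta W R_ar$ yields

$$S_{a;bc}:=\nabla^2H_a[X_b,X_c]=\sigma_{a;bc}+\sigma_{a;cb},\qquad \sigma_{a;bc}=B_{ab}F_{ac}T_{bac}, \tag{A1}$$

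$$U_{a;bc}:=\nabla^3H_a[X_b,X_c,X_c]=2T_{cac}S_{a;bc}+2\Theta_{ac}T_{bac}T_{cab}. \tag{A2}$$

All identities below are identities of rational functions in the probe variables.

### A.2 What the first three orders determine

Order one determines $\Theta$. Since $D_c\Theta_{ab}=S_{a;bc}+S_{b;ac}$, order two determines

$$2S_{a;bc}=D_c\Theta_{ab}+D_b\Theta_{ac}-D_a\Theta_{bc}. \tag{A3}$$

It therefore also determines $T_{cac}=S_{a;cc}/(2\Theta_{ac})$.

For order three, let $V=D_aD_b-D_bD_a$. As a vector field, $V=\nabla^2H_b\,X_a-\nabla^2H_a\,X_b$. The product rule gives

$$V(D_cH_c)-2D_c(VH_c)=-2(D_cV)\cdot X_c=2(U_{a;bc}-U_{b;ac}).$$

In the last step, the commutator of the two Hessians drops out because it is antisymmetric. The left side is a combination of responses of order three. By (A2), the responses up to that order determine

$$\Theta_{ac}T_{bac}T_{cab}-\Theta_{bc}T_{abc}T_{cba}. \tag{A4}$$

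### A.3 Minimal networks

Suppose that both networks are minimal and that their responses agree up to the order stated in Theorem 1. By Kalman's theorem, $p'_a=Gp_a$ for an invertible $G$, and $\chi'=\chi$.

The equality $\Theta'=\Theta$ is an equality of tensor products of a matrix in the input directions and a matrix in the output directions. Hence

$$F'_{ab}=\lambda_{ab}F_{ab},\qquad B'_{ab}=B_{ab}/\lambda_{ab},$$

where $\lambda_{ab}=\lambda(s_a,s_b)$ is a scalar rational function. It tends to $1$ as either frequency tends to infinity. We will show that, after a possible reversal,

$$E_{bac}:=\frac{\lambda_{ac}}{\lambda_{ab}}T'_{bac}-T_{bac}=0. \tag{A5}$$

**Several inputs or outputs.** By (A1) and (A3),

$$B_{ab}F_{ac}E_{bac}+B_{ac}F_{ab}E_{cab}=0 .$$

Fix large frequencies, so that the bilinear forms $F$ and $B$ are nondegenerate. Fix also $x_b$ and $y_c$, which are the only directions on which $E_{bac}$ depends.

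With at least two inputs, choose $x_a\ne0$ such that $F_{ab}=0$. With at least two outputs, one can instead choose $y_a\ne0$ such that $B_{ac}=0$. In either case the remaining directions can be chosen so that $B_{ab}F_{ac}\ne0$. This proves (A5), using only orders up to two.

**One input and one output.** Set all directions to $1$, and write $(s_a,s_b,s_c)=(t,s,w)$. Define $d_a$ and $d_b$ by

$$T_{bac}T_{cab}-T'_{bac}T'_{cab}=\frac{d_a}{\chi(t)^2\chi(s)^2\chi(w)^2},\qquad T_{abc}T_{cba}-T'_{abc}T'_{cba}=\frac{d_b}{\chi(t)^2\chi(s)^2\chi(w)^2}.$$

They are polynomials of degree at most $2N-2$ in each variable. Equality of (A4) in the two networks reads

$$\chi(s)^2\,(\alpha\beta)(t,w)\,d_a=\chi(t)^2\,(\alpha\beta)(s,w)\,d_b. \tag{A6}$$

The components of $\pi(s)=\chi(s)p_s$ span all polynomials of degree below $N$, so they have no common complex zero. If $\chi(\mu)=0$, then $\alpha(\mu,w)=\pi(\mu)\cdot\pi(w)$ is therefore a nonzero polynomial. The same holds for $\beta$.

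Thus $(\alpha\beta)(s,w)$ is coprime to $\chi(s)$ in $\mathbb R(t,w)[s]$, and by (A6) it divides $d_a$. Its degree in $s$ is $2N$, so $d_a=0$.

It follows that $\sigma_{a;bc}\sigma_{a;cb}=\Theta_{ab}\Theta_{ac}T_{bac}T_{cab}$ is the same in both networks. So is $\sigma_{a;bc}+\sigma_{a;cb}$. In the field of rational functions, this forces

$$\sigma'_{a;bc}=\sigma_{a;bc}\qquad\text{or}\qquad\sigma'_{a;bc}=\sigma_{a;cb}.$$

Reversal exchanges $p$ with $q$, and so exchanges the two alternatives. We may therefore assume the first, which is (A5).

**Conclusion in both cases.** Let $\mathcal P$ be the space of row-valued functions $s\mapsto e^\top R_sM$, with $e\in\mathbb R^N$. It is the same for both networks, because $p'=Gp$.

Fix $s_a$. As $c$ varies, the vectors $R_aq_c$ span $\mathbb R^N$. Hence the functions $b\mapsto T_{bac}$ span $\mathcal P$, and so do the functions $b\mapsto T'_{bac}$. By (A5), multiplication by $\lambda(s_a,\cdot)$ preserves $\mathcal P$.

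The powers of a nonconstant rational function are linearly independent, while $\mathcal P$ is finite-dimensional. So $\lambda(s_a,\cdot)$ is constant, and its value at infinity is $1$. Hence $F'=F$, that is, $Gp_a\cdot Gp_b=p_a\cdot p_b$. The $p_a$ span $\mathbb R^N$, so $G$ is orthogonal.

### A.4 The core and the symmetries

Suppose that a subspace contains the columns of $M,Z$ and is invariant under $W,W^\top$. Then it contains every $p_a$ and $q_a$. Every output gradient is therefore supported on it, and equals the gradient of the restricted network. The subspace keeps these properties along gradient flows in both directions of time.

Consequently the core is constant along these flows, and restriction to it changes neither learning nor responses. Rotations and reversal are linear isometries of weight space that preserve $H$, so they commute with the flows. This proves 3 ⇒ 1.

### A.5 Making the core minimal

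**Lemma A.** *Suppose that $\dim\mathcal C$ is constant for a short time along the flow of every $X_c$ from $\theta$. Then $\mathcal O\subseteq\mathcal C$. The same holds with $\mathcal C$ and $\mathcal O$ exchanged.*

*Proof.* Let $e\perp\mathcal C$. By constancy of the rank, $e$ extends along the flow of $X_c$ to a smooth family $e(\tau)\perp\mathcal C(\tau)$. Differentiate $e(\tau)^\top R_sM=0$, using $D_cp_a=F_{ac}R_aq_c$. This gives

$$(e^\top R_sq_c)\,\big(x_c^\top+p_c^\top R_sM\big)=-\dot e^\top R_sM. \tag{A7}$$

Suppose that $e^\top R_sq_c$ is nonzero for some $c$. It vanishes at $s=\infty$, so it has a pole $\mu\in\mathbb C$. By analyticity in $c$, it has a pole at $\mu$ for an open dense set of probes.

Let $k\ge0$ be the order of the pole of $R_sM$ at $\mu$. For an open dense set of probes, the second factor in (A7) has order exactly $k$ at $\mu$:

- If $k\ge1$, the leading Laurent coefficient of $R_sM$ is nonzero and has columns in the complexification of $\mathcal C$. The $p_c$ span $\mathcal C$, so they do not all annihilate it.
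- If $k=0$, the value of the factor at $\mu$ tends to $x_c^\top$ as $s_c\to\infty$.

For a probe in both sets, the left side of (A7) has a pole of order greater than $k$, and the right side does not. This contradiction shows that $e^\top R_sq_c=0$ for all $s$ and $c$. Letting $s\to\infty$ gives $e\perp q_c$, so $e\perp\mathcal O$. The second statement follows by exchanging $(W,M,Z)$ with $(W^\top,Z,M)$. ∎

We now prove 2 ⇒ 3 in general. Replace both networks by their cores. Fix a bounded open neighborhood of $(\theta,\theta')$, and use only frequencies larger than the norms of all recurrent matrices in it.

Consider the pairs reached, without leaving the neighborhood, by applying the same finite sequence of flows $X_c$ to both networks. Each such pair still has equal responses. Indeed, along one flow the difference of two corresponding responses is analytic in time, and all its initial derivatives vanish.

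Choose a reachable pair that maximizes

$$\dim\mathcal C+\dim\mathcal O+\dim\mathcal C'+\dim\mathcal O'.$$

Each dimension is lower semicontinuous, so each stays constant along short further flows. Lemma A gives $\mathcal C=\mathcal O$. This subspace contains the columns of $M,Z$ and is invariant under $W,W^\top$, so it is the whole core. The same holds for the second network, so both are minimal. If one core is zero, Kalman's theorem shows that the other is zero too.

By A.3, the two networks in this pair are related by a rotation, possibly with a reversal in the SISO case. That map commutes with the flows. Running them backward shows that the same map relates the original cores. ∎

## B Regular networks and memory

### B.1 Regular networks are generic

Minimality is generic. Take any monic $\chi$ of degree $N$ and any basis $\pi$ of the polynomials of degree below $N$. The formulas in the proof of Proposition 2 produce a pair $(W,m)$ with $R_sm=\pi(s)/\chi(s)$.

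Hence $\alpha=\chi(s)\chi(t)+\pi(s)\cdot\pi(t)$ ranges over an open set of symmetric polynomials of bidegree $(N,N)$ with leading term $s^Nt^N$. That affine space contains

$$(s^N+1)(t^N+1)+1,$$

which is irreducible by Eisenstein's criterion at a root of $t^N+2$. So $\alpha$ is generically irreducible, and by reversal so is $\beta$. They differ whenever $\|m\|\ne\|z\|$.

The eigenvalues of $K$ are also generically distinct. For $m=z=0$ and $We_i=\sqrt{i(N-i)}\,e_{i+1}$, they are $N+1-2i$.

### B.2 A divisibility lemma

**Lemma B.** *Let a SISO network be minimal, with $\alpha,\beta$ coprime. If a matrix $\Gamma$ satisfies*

$$B(s,t)\,p_s^\top\Gamma p_t=\pm F(s,t)\,q_s^\top\Gamma q_t,$$

*then $\Gamma=0$. This holds over any field of characteristic zero.*

*Proof.* After clearing denominators, $\alpha$ divides $\pi(s)^\top\Gamma\pi(t)$. This polynomial has degree below $N$ in $s$, so it is zero. The components of $\pi$ are independent, so $\Gamma=0$. ∎

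### B.3 Proof of Theorem 3

**Dimension.** For a matrix $\Xi$, let

$$\Xi\cdot\theta=(\Xi W-W\Xi,\ \Xi m,\ -\Xi^\top z)$$

be the corresponding infinitesimal change of basis. It is orthogonal to every $X_s=\nabla H(s)$. By minimality, these vectors span a space of dimension $N^2$.

The components of $\chi(s)^2X_s$ span all polynomials of degree below $2N$. So the $X_s$ span a space of dimension $2N$, which is the full orthogonal complement. This space is also spanned by the gradients of $z^\top W^km$ for $k<2N$, and these $2N$ numbers determine $H$.

For symmetric $\Xi$ we have $\nabla\operatorname{tr}(\Xi K)=-2\,\Xi\cdot\theta$. Thus $K$ is conserved, and its level set $\mathcal M$ is a manifold near $\theta$. Fixing $H$ as well leaves a manifold of dimension

$$N^2+2N-\tfrac12N(N+1)-2N=\tfrac12N(N-1).$$

**Brackets.** Differentiate the identity $\langle\Xi\cdot\theta,X_t\rangle=0$ along $X_s$, and antisymmetrize in $s,t$. With $\Omega=\Xi-\Xi^\top$, this gives

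$$\langle\Xi\cdot\theta,[X_s,X_t]\rangle=\langle\Omega\cdot X_t,X_s\rangle=F(s,t)\,q_s^\top\Omega q_t+B(s,t)\,p_s^\top\Omega p_t .$$

By Lemma B, this vanishes identically only if $\Xi$ is symmetric. So the output gradients and their brackets span $T_\theta\mathcal M$. The same holds for the gradients of the functionals $f=\int y^\star\hat y\,dt$, whose jets at $\theta$ span the same space as those of the $H(s)$.

**Reachability.** Let $d=\dim\mathcal M$. Krener's construction [18] applies to any family of fields whose brackets span the tangent space. It gives $d$ fields of the family, and arbitrarily small positive times $\tau^0\in\mathbb R^d$, such that the composition of their flows, as a function of the $d$ times, has rank $d$ at $\tau^0$.

Follow this composition by the flows of the opposite fields, in reverse order and with the fixed times $\tau^0$. The resulting map is a local diffeomorphism that sends $\tau^0$ to $\theta$.

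Training toward the target $\Lambda y^\star/2$ for time $\tau/\Lambda$ is the time-$\tau$ flow of

$$\nabla f-\Lambda^{-1}\nabla\!\int\hat y^2dt .$$

This flow preserves $\mathcal M$, and converges in $C^1$ to the flow of $\nabla f$ as $\Lambda\to\infty$. For large $\Lambda$, the inverse function theorem shows that actual curricula cover a neighborhood of $\theta$ in $\mathcal M$.

**Distinguishability.** Networks near $\theta$ are minimal. By Theorem 1, two learning-equivalent ones in $\mathcal M$ are related by a rotation $O$ with $OKO^\top=K$, or by a reversal and a rotation with $OKO^\top=-K$. Since $K$ has distinct eigenvalues, there are finitely many such maps.

Only the identity fixes $\theta$. A rotation that fixes a minimal network is trivial, and a map involving reversal would force $\alpha=\beta$. A small neighborhood of $\theta$ is therefore disjoint from its images under all the other maps. ∎

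## C Low-rank RNN

In this section we use the coordinates

$$x=m+z,\qquad y=m-z,\qquad \xi=u+v,\qquad \zeta=u-v .$$

Reversal changes the signs of $y$ and $\zeta$.

The "if" directions of Theorem 4 are short. Rotations preserve both the output and the metric, and so does reversal when $\phi=\mathrm{id}$. For odd $\phi$, the integrands in (2) are even in $\omega$ and their gradients are odd, so symmetrizing $\rho$ has no effect.

In the linear case, every output gradient moves the overlaps by

$$\dot Q=\mathsf MQ+Q\mathsf M, \tag{C1}$$

where $\mathsf M$ is symmetric, couples $(m,u)$ only to $(v,z)$, and depends only on the corresponding block of $Q$ [1, App. D]. Since $\mathsf M\eta+\eta\mathsf M=0$, the shift $Q\mapsto Q+\varepsilon\eta$ commutes with learning. It also leaves the output unchanged.

The rest of this section proves the "only if" directions.

### C.1 Regular overlaps

For indeterminates $\lambda,\mu$, define

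$$J=\tfrac14\mathbb E[(\lambda\xi-\zeta)(\lambda\xi+\zeta)^\top],\qquad \bar m=\tfrac14\mathbb E[(\lambda\xi-\zeta)(\mu x+y)],$$

$$C=[\bar m,\ J\bar m,\ \dots,\ J^{r-1}\bar m],\qquad \delta=\det C .$$

A star denotes the substitution $(\lambda,\mu)\mapsto(-\lambda,-\mu)$. Then $J^*=J^\top$, and we put $\bar z=\bar m^*$. At $\lambda=\mu=1$,

$$(J,\bar m,\bar z)=(\mathbb E[vu^\top],\ \mathbb E[vm],\ \mathbb E[uz]).$$

We regard this triple as a SISO linear network of size $r$, the *latent network*. The polynomial $\delta$ has bidegree at most $(r^2,r)$.

Call $Q$ *regular* if:

- **(R1)** the latent network is regular in the sense of Section 4;
- **(R2)** $\mathbb E[\xi x]$ is a cyclic vector for $\mathbb E[\xi\xi^\top]$, and $\mathbb E[\zeta x]$ is a cyclic vector for $\mathbb E[\zeta\zeta^\top]$;
- **(R3)** $\delta$ is irreducible over $\mathbb C$ and is not proportional to $\delta^*$.

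Condition (R2) says that the coefficients of $\lambda^{r^2}\mu^r$ and $\mu^r$ in $\delta$ are nonzero.

**These conditions are generic.** We may work with complex $Q$. Then $J=\lambda^2G_++\lambda G_0-G_-$, with arbitrary symmetric $G_\pm$ and antisymmetric $G_0$. The four coefficients of $\bar m$ are also arbitrary.

The latent network is therefore arbitrary, so (R1) is generic by B.1. The same freedom allows $\delta(1,1)=0\ne\delta^*(1,1)$, so non-proportionality is generic. Condition (R2) is clearly generic. It remains to exclude two kinds of factorization.

*A factor depending only on $\lambda$.* By (R2), it would have a root $\lambda_0\ne0,\infty$. For fixed $\lambda_0$, write $\bar m=b_0+\mu b_1$. The triple $(J,b_0,b_1)$ is a surjective linear function of $Q$, and $\delta(\lambda_0,\cdot)=0$ requires

$$\det[b_i,Jb_i,\dots,J^{r-1}b_i]=0\qquad(i=0,1).$$

These two polynomials are coprime. A common factor would depend on $J$ alone and would vanish only on matrices without a cyclic vector, and those have codimension at least two. So each $\lambda_0$ imposes a condition of codimension at least two on $Q$, and the union over $\lambda_0$ has positive codimension.

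*Two factors that both involve $\mu$.* This requires $r\ge2$ and is a closed condition, so one counterexample suffices. Let $J(1)$ be the nilpotent shift $e_i\mapsto e_{i+1}$, and let $\bar m=e_2+\mu e_1$. Then

$$\delta(1,\mu)=\mu^r,\qquad \partial_\lambda\delta(1,0)=\pm(\partial_\lambda J(1))_{1r}.$$

The last entry can be made nonzero by varying $G_+$ with $G_+-G_-$ fixed. Eisenstein's criterion at $\lambda-1$ then makes $\delta$ irreducible over $\mathbb C(\lambda)$.

### C.2 Identities that persist under learning

Assume that $\rho$ and $\rho'$ have equal responses. Let $H_k=\bar z^\top J^k\bar m$ at $\lambda=\mu=1$. From (2),

$$\partial_A\hat y\big|_{A=0}=e^{-t}\Big(\mathbb E[zm]+\sum_{k\ge0}H_k\frac{t^{k+1}}{(k+1)!}\Big),\qquad \partial_A^3\hat y\big|_{A=t=0}=\phi'''(0)\,\mathbb E[zm^3].$$

So the responses built from $\mathbb E[zm]$ and the $H_k$ agree, and in case (b) we may also use $\mathbb E[zm^3]$. The *basic derivations* are

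$$X=D_{\mathbb E[zm]},\qquad Y_k=D_{H_k},\qquad\text{and, in case (b),}\quad X_3=D_{\mathbb E[zm^3]}.$$

Each acts on both networks at once.

Let $\mathcal R$ be the ring of rational functions of the moments of both networks whose denominators do not vanish at the given pair. Write $f\equiv g$ if $f-g$ and all its iterated basic derivatives vanish at that pair. Thus every response built from the functionals above is $\equiv$ to its primed version.

By the Leibniz rule, sending $f$ to its list of derivatives is a ring homomorphism into the algebra of series with the shuffle product. In characteristic zero the shuffle algebra is a polynomial algebra [19], so comparing lowest-order terms shows that this algebra of series has no zero divisors.

Hence $\mathcal R/{\equiv}$ is an integral domain. Let $\mathbb K$ be its field of fractions. A polynomial that is nonzero at $Q$ is nonzero in $\mathbb K$, so (R1)–(R3) hold over $\mathbb K$.

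Call a derivation *admissible* if it preserves $\equiv$. The basic derivations are admissible, and so are commutators and $\mathcal R$-linear combinations of admissible ones. By minimality of the latent network,

$$\mathbb E[u\cdot v]=\operatorname{tr}\big[(H_{i+j})^{-1}(H_{i+j+1})\big],\qquad 0\le i,j<r .$$

The same formula holds for $\rho'$, whose matrix $(H'_{i+j})$ is equal and hence invertible. By the chain rule, $D=D_{\mathbb E[u\cdot v]}$ is a combination of the $Y_k$ whose coefficients are $\equiv$ in the two networks. So $D$ is admissible.

As vector fields on the weights of a neuron,

$$X=x\partial_x-y\partial_y,\qquad D=\xi\cdot\partial_\xi-\zeta\cdot\partial_\zeta .$$

A polynomial in the moments is a finite sum of joint eigenvectors of $X$ and $D$, which we call its *weight components*. If the polynomial is $\equiv0$, then so is each component.

### C.3 The two latent frames are orthogonally related

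The coefficients of $\bar z^\top J^k\bar m$ in $\lambda,\mu$ are the weight components of $H_k$. So they agree in the two networks, and over $\mathbb K[\lambda,\mu]$ we have

$$C^{*\top}C=C'^{*\top}C',\qquad C^{*\top}JC=C'^{*\top}J'C'. \tag{C2}$$

Taking determinants gives $\delta\delta^*=\delta'\delta'^*$. Since $\delta$ is irreducible and has the largest possible bidegree, either $\delta'$ or $\delta'^*$ is a nonzero multiple of $\delta$ by an element of $\mathbb K$.

Reversal exchanges $\delta'$ and $\delta'^*$, and commutes with $X$ and the $Y_k$. In the second case we therefore replace $Q'$ by its reversal, until C.6. We call this the *reversed case*.

Put $\gamma=C'C^{-1}$. Then $\det\gamma\in\mathbb K^\times$, and (C2) gives $\gamma^{*\top}\gamma=I$. Each entry of $\gamma$ is a polynomial of bidegree at most $(r^2,r)$ divided by $\delta$. On the other hand, $\gamma=(\gamma^{*\top})^{-1}$ has only powers of $\delta^*$ as denominators.

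Since $\delta$ and $\delta^*$ are coprime, $\gamma$ is a polynomial. The degree bound then makes it independent of $\lambda,\mu$. Hence $\gamma^*=\gamma$, and with (C2),

$$\gamma^\top\gamma=I,\qquad J'=\gamma J\gamma^\top,\qquad \bar m'=\gamma\bar m\qquad\text{for all }\lambda,\mu. \tag{C3}$$

Evaluating at $\lambda=\mu=1$ shows that the entries of $\gamma$ lie in $\mathcal R/{\equiv}$.

### C.4 The remaining overlaps and part (a)

Rotate $Q'$ by $\gamma^\top$. Comparing coefficients in (C3) shows that the following agree:

- the matrices $\mathbb E[\xi\xi^\top]$, $\mathbb E[\zeta\zeta^\top]$ and $\mathbb E[\xi\zeta^\top-\zeta\xi^\top]$;
- the vectors $\mathbb E[\xi x]$, $\mathbb E[\xi y]$, $\mathbb E[\zeta x]$ and $\mathbb E[\zeta y]$.

The weight components of $\mathbb E[zm]$ show that $\mathbb E[x^2]$ and $\mathbb E[y^2]$ also agree. Therefore $Q'-Q$ is block diagonal, with blocks $(\varepsilon,\Gamma,-\Gamma,-\varepsilon)$ on $(m,u,v,z)$.

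Let $p,q,F,B$ refer to the latent network. The function $\mathbb E[zm]+\sum_kH_ks^{-k-1}$ has first variation $(z+q_s\cdot v)(m+p_s\cdot u)$. Its order-one response is therefore

$$F(s,t)\,\mathbb E[(z+q_s\cdot v)(z+q_t\cdot v)]+B(s,t)\,\mathbb E[(m+p_s\cdot u)(m+p_t\cdot u)].$$

Equality of this response in the two networks gives

$$B(s,t)\,p_s^\top(\Gamma-\varepsilon I)p_t=F(s,t)\,q_s^\top(\Gamma-\varepsilon I)q_t .$$

By Lemma B, $\Gamma=\varepsilon I$. Undoing the rotation, with $\hat\gamma=\operatorname{diag}(1,\gamma,\gamma,1)$, we obtain

$$Q'\equiv\hat\gamma Q\hat\gamma^\top+\varepsilon\eta. \tag{C4}$$

Evaluating at the given pair proves part (a).

### C.5 The rotation does not move during learning

Assume from now on that we are in case (b). For a basic derivation $V$, the matrix $\Omega=\gamma^\top V\gamma$ is antisymmetric.

If $V=Y_k$, both overlap matrices obey the same equation (C1), which commutes with rotations and shifts. Differentiating (C4) then gives $\Omega\bar m=0$ and $\Omega J=J\Omega$ at $\lambda=\mu=1$. By minimality, $\Omega=0$.

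If $V=X$ or $V=X_3$, then $V$ does not move $\mathbb E[\xi\xi^\top]$ in either network, so $\Omega$ commutes with this matrix. By (R2) the matrix has a cyclic vector, so $\Omega$ is a polynomial in it. Thus $\Omega$ is symmetric, and again $\Omega=0$.

Hence $\gamma$ is $\equiv$ to a constant real orthogonal matrix. After rotating $\rho'$, we may take $\gamma=I$.

### C.6 The cubic term excludes reversal

A direct computation gives

$$4X_3=(2x^3+3x^2y-y^3)\,\partial_x+(x^3-3xy^2-2y^3)\,\partial_y .$$

Under commutation with $X$, the fields

$$x^3\partial_x,\qquad y^3\partial_y,\qquad x^3\partial_y,\qquad y^3\partial_x \tag{C5}$$

have eigenvalues $2,-2,4,-4$, and the remaining terms have eigenvalue $0$. So each field in (C5) is admissible.

In the reversed case, (C3) gives, for the unreversed $\rho'$,

$$\mathbb E'[\xi x]\equiv\mathbb E[\xi x],\qquad \mathbb E'[\xi y]\equiv-\mathbb E[\xi y].$$

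Apply $x^3\partial_x$ to the first identity and $x^3\partial_y$ to the second. Together they give $\mathbb E[\xi x^3]\equiv0$. Repeated use of $x^3\partial_x$ then gives $\mathbb E[\xi x^n]=0$ for every odd $n\ge3$.

The bounded analytic function $w\mapsto\mathbb E[\xi\sin(wx)]$ thus equals $w\,\mathbb E[\xi x]$. So $\mathbb E[\xi x]=0$, which contradicts (R2). The reversed case does not occur.

### C.7 All higher moments and part (b)

Write $\Delta(P)=\mathbb E'[P]-\mathbb E[P]$, and call $P$ *matched* if $\Delta(P)\equiv0$. The fields (C5) send matched polynomials to matched polynomials.

**Monomials in $x,y$.** The monomials $x^2$ and $y^2$ are matched. Applying (C5) gives $x^4,x^3y,xy^3,y^4$. Applying it again gives $x^6,x^5y,x^4y^2,x^3y^3$ and their mirror images, which is all of degree six.

In even degree at least eight, one exponent is at least three. Since $x^iy^j$ is a multiple of $x^3\partial_y(x^{i-3}y^{j+1})$ for $i\ge3$, induction and symmetry match all monomials in $x,y$ of even degree at least six.

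**All monomials.** Fix an even degree $n\ge6$. We use induction on the degree $l$ in $(\xi,\zeta)$. Suppose that all monomials of degree $n$ with $(\xi,\zeta)$-degree at most $l$ are matched. Let $P$ be one of them, with $(\xi,\zeta)$-degree $l$.

The derivation $Y_k$ acts on each neuron by a linear vector field. By (C3), its coefficients are $\equiv$ in the two networks. The only part of this field that raises $l$ is

$$(u\cdot J^k\bar m)\,\partial_z+(v\cdot (J^\top)^k\bar z)\,\partial_m ,$$

evaluated at $\lambda=\mu=1$.

Apply $Y_k$ to $\Delta(P)\equiv0$, drop the terms that are already matched, and take the component of highest $D$-weight. With $G=\mathbb E[\xi\xi^\top]$, this gives

$$G^k\mathbb E[\xi x]\cdot\Delta(\xi\,\partial_xP)\equiv G^k\mathbb E[\xi y]\cdot\Delta(\xi\,\partial_yP)\qquad(k\ge0). \tag{C6}$$

Take $P=x^{i+1}y^jP_0$, where $P_0$ is a monomial of degree $l$ in $\xi,\zeta$. We use a second induction on $j$, with $i+j$ fixed. The right side of (C6) vanishes for $j=0$, and for $j>0$ it is $\equiv0$ by the previous step. The vectors $G^k\mathbb E[\xi x]$ span $\mathbb K^r$ by (R2). Hence every component of $\xi\,x^iy^jP_0$ is matched.

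The component of lowest $D$-weight gives the same conclusion for $\zeta$, using the second half of (R2). This completes the induction on $l$.

**Conclusion.** All moments of even degree at least six agree. By the exponential-moment assumption, the function

$$w\mapsto\mathbb E'[\cos(w\cdot\omega)]-\mathbb E[\cos(w\cdot\omega)]$$

is real-analytic on $\mathbb R^{2r+2}$, so it is a polynomial of degree at most four. It is bounded and vanishes at the origin, so it is zero. The two terms are the characteristic functions of the symmetrized distributions, which are therefore equal. ∎
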